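# Nonlinear Embeddings Have No Better Confidence Than Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski determined the smallest failure probability in the Distributional Johnson–Lindenstrauss Lemma among random *matrices*. The lemma itself only asks that distances be preserved, and for nonlinear maps the known lower bounds lose constant factors in the embedding dimension.

We remove the linearity assumption with no loss. For every data dimension, embedding dimension and tolerance, a scaled random orthogonal projection has exactly the smallest failure probability among *all* random maps. The maps need not be continuous or measurable, and the two points of a pair may be embedded by different maps. The bound persists, up to any fixed relative error, for integer inputs with polynomially many bits.

The proof has three ingredients: a) a Fourier inequality showing that no map outperforms a projection on average over scales, b) a relative anti-concentration bound for the Beta distribution, and c) a local linearity theorem for embeddings that rarely fail.

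As applications, we obtain the exact minimax value for general distortion losses, a sharp limit for data-dependent embeddings of weighted point sets, and the sharp constant in the dimension of nonlinear oblivious embeddings.

## 1 Introduction

### 1.1 Background

The lemma of Johnson and Lindenstrauss [JL84] is usually derived from a statement about one pair of points. There is a random map $f:\mathbb R^m\to\mathbb R^n$, drawn without looking at the data, such that for all $x,y$

$$
\mathbb P\Big[\,\big|\|f(x)-f(y)\|^2-\|x-y\|^2\big|>\epsilon\|x-y\|^2\Big]\le 2e^{-\Omega(n\epsilon^2)}. \tag{1}
$$

The standard constructions are linear, but (1) does not require this. An embedding could normalise or quantise its output, treat regions of space differently, or encode queries differently from stored points. We determine the smallest failure probability when all such embeddings are allowed.

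### 1.2 Related Work

For linear maps the problem is solved. Gaussian and Rademacher matrices achieve the exponent $\frac{n\epsilon^2}{4}(1-O(\epsilon))$ [IM98, Ach03]. Kane, Meka and Nelson [KMN11] and Jayram and Woodruff [JW13] showed that the order $n\epsilon^2$ is optimal. Burr, Gao and Knoll [BGK18] showed that the constant $\frac14$ is asymptotically optimal. Skorski [Sko21a], whose theorem we strengthen, found the exact optimum. The sharp results use the singular value decomposition of the embedding and a hard input that is uniform on the unit sphere. Neither device works without linearity (see Remark 2).

For nonlinear maps, Larsen and Nelson [LN17] and Alon and Klartag [AK17] proved lower bounds on the dimension needed to embed a finite set. Jain [Jai26] recently matched them, up to constants, for all parameters. By a union bound, these lower bounds apply to random nonlinear maps. Bartal, Fandina and Larsen [BFL21] proved analogous bounds for averaged measures of distortion. All of these determine the dimension only up to a constant factor, and hence the failure probability at best up to a constant power.

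General reductions to linear maps are known for turnstile streams [LNW14] and for sketches of norms [AKR15]. They lose in space or in approximation. We know of no earlier exact, or even asymptotically sharp, bound for (1) over nonlinear maps.

## 2 Results

### 2.1 Main Result: Best Confidence without Linearity

Fix integers $1\le n<m$ and a tolerance $0<\epsilon<\frac12$. A *scheme* on a set $\mathcal X\subseteq\mathbb R^m$ is any family of random vectors $f(x),g(x)\in\mathbb R^n$, $x\in\mathcal X$, on a common probability space. We assume nothing about their dependence on $x$. The scheme *fails* on a pair $(x,y)$ if

$$
\big|\|f(x)-g(y)\|^2-\|x-y\|^2\big|>\epsilon\|x-y\|^2 .
$$

Its *error* is the supremum of the failure probability over distinct $x,y\in\mathcal X$. We solve the min-max program

$$
\delta^{\mathrm{All}}(\mathcal X)=\inf_{(f,g)}\ \sup_{x\ne y\in\mathcal X}\ \mathbb P\big[(f,g)\text{ fails on }(x,y)\big]. \tag{2}
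$$

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $[M]=\{0,\dots,M-1\}$. The vector $\Theta$ is uniform on the unit sphere of $\mathbb R^m$, the map $\Pi:\mathbb R^m\to\mathbb R^n$ keeps the first $n$ coordinates, and

$$
B=\|\Pi\Theta\|^2\sim\mathsf{Beta}\big(\tfrac n2,\tfrac{m-n}2\big).
$$

Skorski's theorem says that, when $f=g$ is required to be linear, the value of (2) on $\mathbb R^m$ is

$$
\delta^{\mathrm{Lin}}=1-\max_{c>0}\mathbb P\big[(1-\epsilon)c\le B\le(1+\epsilon)c\big]. \tag{3}
$$

It is attained by $A^{\mathrm{Best}}=c_*^{-1/2}\,\Pi V$, where $c_*$ is the maximiser and $V$ is a uniformly random orthogonal matrix.

**Theorem 1 (Best Confidence of Arbitrary Embeddings).** *Let $1\le n<m$ and $0<\epsilon<\frac12$.*

*(a) If $\mathcal X$ is $\mathbb R^m$, $\mathbb Z^m$, or any set with non-empty interior, then*

$$
\delta^{\mathrm{All}}(\mathcal X)=\delta^{\mathrm{Lin}},
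$$

*and the infimum in (2) is attained by $f=g=A^{\mathrm{Best}}$.*

*(b) For every integer $M\ge2$,*

$$
\delta^{\mathrm{Lin}}-\frac{8\ln m+24}{\ln M}\ \le\ \delta^{\mathrm{All}}([M]^m)\ \le\ \delta^{\mathrm{Lin}}.
$$

*(c) If $H\ge m$ is an integer and $\ln M\ge H^{58}$, then*

$$
\delta^{\mathrm{All}}([M]^m)\ \ge\ \Big(1-\frac{15}{H}\Big)\delta^{\mathrm{Lin}}.
$$

Table 1 compares this with earlier lower bounds.

| Work | Maps covered | Precision |
|---|---|---|
| [KMN11, JW13] | linear | dimension up to a constant factor |
| [BGK18] | linear | dimension up to a factor $1+o(1)$ |
| [Sko21a] | linear | exact failure probability |
| [LN17, AK17] | arbitrary | dimension up to a constant factor |
| **Theorem 1** | **arbitrary, also $f\neq g$** | **exact failure probability** |

*Table 1. Lower bounds for oblivious embeddings.*

**Remark 1 (Finite Precision).** Part (b) says little when $\delta^{\mathrm{Lin}}$ is exponentially small. Part (c) covers that case: $\mathrm{poly}(m/\eta)$ bits per coordinate force error $(1-\eta)\delta^{\mathrm{Lin}}$, however small $\delta^{\mathrm{Lin}}$ is. We have not optimised the exponent 58.

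**Remark 2 (One Scale Is Not Enough).** On pairs at a fixed distance, nonlinear maps can be far better than linear ones. Partition $\mathbb R^m$ into cubes of diameter less than 1. Send each cube to an independent uniform vertex of a regular simplex with unit edges in $\mathbb R^n$. Every pair at distance 1 then fails with probability $\frac1{n+1}$, whatever $\epsilon$ is. In contrast, Theorem 3 below gives $\delta^{\mathrm{Lin}}\ge1-2\sqrt{n\epsilon}$, which tends to 1 as $\epsilon\to0$. A proof of Theorem 1 must therefore compare different scales.

**Remark 3 (Construction).** The scaling factor has a closed form. If $m-n\le2$, then $c_*=\frac1{1+\epsilon}$. Otherwise

$$
c_*=\frac{q-1}{q(1+\epsilon)-(1-\epsilon)},\qquad q=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{n/(m-n-2)}.
$$

Indeed, put $w(t)=t^{n/2}(1-t)^{(m-n-2)/2}$ for $t<1$ and $w(t)=0$ otherwise. The derivative of the probability in (3) with respect to $\ln c$ is proportional to $w((1+\epsilon)c)-w((1-\epsilon)c)$, which changes sign only at $c_*$.

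### 2.2 Techniques of Independent Interest

#### Averaging over Scales

The main tool compares an arbitrary pair of maps with the best projection. For a bounded function $h:[0,\infty)\to[0,\infty)$, put

$$
p(h)=\sup_{\lambda\ge0}\mathbb E\,h(\lambda\sqrt B).
$$

**Theorem 2.** *Let $Q\subset\mathbb R^m$ be a cube and let $f,g:Q\to\mathbb R^n$ be Borel maps. Let $Y$ be uniform in $Q$ and independent of $\Theta$, and define*

$$
S(r)=\mathbb E\Big[\mathbf 1_Q(Y+r\Theta)\;h\Big(\frac{\|f(Y+r\Theta)-g(Y)\|}{r}\Big)\Big].
$$

*Then for all $0<a<b$,*

$$
\int_a^bS(r)\,\frac{dr}r\ \le\ p(h)\ln\frac ba+C
$$

*in each of the following cases:*

*(i) $h$ is Lipschitz with compact support, and $C$ depends only on $h$ and $n$;*

*(ii) $h=\mathbf 1_{(\alpha,\beta)}$ with $\frac12\le\alpha<\beta\le2$, and $C=2\ln n+11$.*

Thus the net advantage of any maps over the projection, summed over an interval of scales, is bounded independently of that interval.

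The following observation motivates the proof. Suppose the increments of a random map are statistically invariant under translations, dilations, and orthogonal maps of both spaces. Then $\mathbb E\,e^{i\langle\xi,f(y+z)-f(y)\rangle}$ depends only on the product $\|\xi\|\|z\|$. It is positive definite in $z\in\mathbb R^m$, so by Schoenberg's theorem [Sch38] it is a mixture of Fourier transforms of spheres in $\mathbb R^m$. Read as a function of $\xi\in\mathbb R^n$, the same formula says that the increment is a scale mixture of $\Pi\Theta$.

Averaging kernels over translations goes back to Aharoni, Maurey and Mityagin [AMM85], and radial Fourier bounds are standard for distance-avoiding sets [OV10]. The step specific to our problem is the use of dilations to exchange the roles of $\xi$ and $z$.

#### Relative Anti-concentration of the Beta Distribution

To pass to grids, we need (3) to be stable under small changes of $\epsilon$, even far in the tails. For $\kappa\ge1$ let

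$$
d(\kappa)=\inf_{s>0}\mathbb P\big[B\notin[s,\kappa s]\big],
$$

so that $\delta^{\mathrm{Lin}}=d\big(\frac{1+\epsilon}{1-\epsilon}\big)$.

**Theorem 3.** *For all $s>0$, $\gamma\ge0$ and $\kappa\ge1$,*

$$
\mathbb P[s\le B\le(1+\gamma)s]\le\sqrt{n\gamma}\;\mathbb P[B\le(1+\gamma)s]
$$

*and*

$$
d((1+\gamma)\kappa)\ge(1-\sqrt{n\gamma})\,d(\kappa).
$$

#### Local Linearity of Reliable Schemes

The last tool is needed only for Theorem 1(c). It adapts the scale-selection argument of quantitative differentiation (see [BJLPS99]) to maps that are Lipschitz on each pair only with high probability.

**Theorem 4.** *Let $N\ge\max(m,1000)$ be an integer and let $\ln M\ge N^7$. Suppose some scheme on $[M]^m$ has error at most $\delta\le N^{-8}$. Put*

$$
W=\{w\in\mathbb Z_{\ge0}^m:\|w\|_1\le N\}.
$$

*Then there are a scheme $(f',g')$ on $W$ with error at most $\delta$, and a random $n\times m$ matrix $A$ on the same probability space, such that for each $w\in W$, with probability at least $1-1/N$,*

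$$
\|A\|_{\mathrm{op}}\le4\sqrt m,\qquad\|f'(w)-Aw\|\le3,\qquad\|g'(w)-Aw\|\le9. \tag{4}
$$

### 2.3 Applications

#### Sharp Dimension for Nonlinear Oblivious Embeddings

Let $n_0(\epsilon,\delta)$ be the least $n$ such that, for every $m$, some random $n\times m$ matrix has error below $\delta$. By [BGK18, Theorem 1.2],

$$
n_0(\epsilon,\delta)=(4+o(1))\,\epsilon^{-2}\ln(1/\delta)\qquad\text{as }\epsilon,\delta\to0.
$$

By Theorem 1(a), the integer $n_0$ does not change when arbitrary schemes are allowed. The constant 4 is therefore optimal for all oblivious embeddings.

#### Limits of Data-Dependent Embeddings

On $[M]^m$ there are only finitely many possible sets of failing pairs, so (2) is a finite zero-sum game. Von Neumann's minimax theorem and Theorem 1(b) give the following.

**Corollary 5.** *There is a probability distribution $\mu$ on pairs of distinct points of $[M]^m$ such that all maps $f,g:[M]^m\to\mathbb R^n$, even those chosen with knowledge of $\mu$, fail on a set of pairs of $\mu$-measure at least $\delta^{\mathrm{Lin}}-\frac{8\ln m+24}{\ln M}$.*

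Conversely, for any $\mu$, some realisation of $A^{\mathrm{Best}}$ fails on measure at most $\delta^{\mathrm{Lin}}$. So $\delta^{\mathrm{Lin}}$ is exactly the worst-case fraction of pair weight that a data-dependent embedding must distort. The weights are part of the instance, and we make no such claim for uniform weights.

#### Other Measures of Distortion

Write $D(x,y)=\|f(x)-g(y)\|/\|x-y\|$.

**Corollary 6.** *Let $\ell:[0,\infty)\to[0,\infty]$ be lower semicontinuous, with $\ell(t)\to\sup\ell$ as $t\to\infty$. Then, over all schemes on $\mathbb R^m$,*

$$
\inf_{(f,g)}\ \sup_{x\ne y}\ \mathbb E\,\ell(D(x,y))=\inf_{\lambda\ge0}\mathbb E\,\ell(\lambda\sqrt B).
$$

This covers $|t-1|^q$, $\max(t,1/t)^q$ and $|\ln t|^q$ for every $q>0$, as well as asymmetric tolerance windows. For example, the mean squared error $\ell(t)=(t^2-1)^2$ was studied for matrices in [Sko21b]. Its optimum over all schemes is

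$$
1-\frac{(\mathbb EB)^2}{\mathbb EB^2}=\frac{2(m-n)}{m(n+2)}.
$$

## 3 Proofs

Theorem 1 uses Theorems 2–4, and Theorem 2 uses Theorem 3. Theorems 3 and 4 are proved directly.

### 3.1 Proof of Theorem 1

**Upper bound.** For $x\ne y$, the ratio $\|A^{\mathrm{Best}}(x-y)\|^2/\|x-y\|^2$ has the law of $B/c_*$. Hence $\delta^{\mathrm{All}}(\mathcal X)\le\delta^{\mathrm{Lin}}$ for every $\mathcal X$.

**A wider window.** For $0\le u\le\frac14$ put

$$
I_u=\big[(1-u)\sqrt{1-\epsilon},\ (1+u)\sqrt{1+\epsilon}\,\big]\subset\big[\tfrac12,2\big].
$$

Since $\big(\frac{1+u}{1-u}\big)^2\le1+8u$, Theorem 3 gives, for all $\lambda\ge0$,

$$
\mathbb P[\lambda\sqrt B\notin I_u]\ge(1-\sqrt{8nu})\,\delta^{\mathrm{Lin}}. \tag{5}
$$

After a rotation of $\mathbb R^m$, any fixed $n\times m$ matrix has the form $A=A'\Pi$. The direction of $\Pi\Theta$ is independent of its length, so $\|A\Theta\|$ is $\sqrt B$ times an independent factor. This is the factorisation used in [KMN11, BGK18, Sko21a]. Conditioning on that factor, we get from (5) that

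$$
\mathbb P[\|A\Theta\|\notin I_u]\ge(1-\sqrt{8nu})\,\delta^{\mathrm{Lin}}. \tag{6}
$$

**Part (b).** Let $L=\ln M$. We may assume $L>8\ln m+24$, since otherwise the claim is trivial. Set

$$
a=8m^2L^2,\qquad b=\frac M{mL},\qquad u=\frac{\sqrt m}a .
$$

We have $6\ln m<\frac34L-18$, and $6\ln(2L)\le\frac14L+18$ holds for every $L>0$. Therefore

$$
\ln(b/a)=L-3\ln(2mL)\ge L/2.
$$

Let $h$ be the indicator of the interior of $I_u$. Since $8nu\le L^{-2}$, inequality (5) gives $p(h)\le1-\delta^{\mathrm{Lin}}+1/L$.

Take a scheme on $[M]^m$ with error $\delta$. Extend it to $Q=[0,M)^m$ by $f(x)=f(\lfloor x\rfloor)$ and $g(x)=g(\lfloor x\rfloor)$, rounding coordinatewise. The extension involves finitely many random vectors, so it is jointly measurable.

Let $r\in[a,b]$ and $X=Y+r\Theta$, with $Y,\Theta$ independent of the scheme. Then $\mathbb P[X\notin Q]\le r\sqrt m/M\le1/L$, and

$$
\big|\,\|\lfloor X\rfloor-\lfloor Y\rfloor\|-r\,\big|<\sqrt m\le ur.
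$$

In particular, the rounded points are distinct. If $X\in Q$ and the scheme succeeds on the rounded pair, then $\|f(X)-g(Y)\|/r$ lies in the interior of $I_u$. So the mean of $S(r)$ over the scheme is at least $1-\delta-1/L$.

Apply Theorem 2(ii) to each realisation, take expectations, and divide by $\ln(b/a)$. This gives

$$
1-\delta-\frac1L\ \le\ 1-\delta^{\mathrm{Lin}}+\frac1L+\frac{2(2\ln n+11)}L .
$$

Thus $\delta\ge\delta^{\mathrm{Lin}}-(4\ln n+24)/L$, which proves (b).

**Part (a).** Each of the listed sets contains a translated and dilated copy of $[M]^m$ for every $M$. Restricting a scheme to this copy and rescaling its outputs gives a scheme on $[M]^m$ with no larger error. Let $M\to\infty$ in (b).

**Part (c).** We may assume $H\ge16$. Take a scheme on $[M]^m$ with error $\delta$. If $\delta>H^{-56}$, then (b) gives

$$
\delta^{\mathrm{Lin}}\le\delta+(8\ln H+24)H^{-58}\le(1+15/H)\,\delta,
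$$

and the claim follows.

Otherwise apply Theorem 4 with $N=H^7$. The box $U=[H^6]^m$ lies in $W$. Call $w\in U$ *good* if (4) holds, and let $\phi$ be the fraction of points of $U$ that are not good. Then $\mathbb E\phi\le H^{-7}$.

Let $w$ be uniform in $U$, with $w$, $\Theta$ and $(f',g',A)$ independent. Put $v=\lfloor H^4\Theta\rfloor$. Then $v\neq0$, $\|v-H^4\Theta\|\le\sqrt m$ and $\|v\|_1\le H^5$. Conditionally on $(f',g',A)$ and $\Theta$, both $w$ and $w+v$ are good points of $U$ with probability at least $1-2\phi-1/H$. In that event,

$$
\|f'(w+v)-g'(w)-H^4A\Theta\|\le3+9+4m\le10m .
$$

If the scheme also succeeds on $(w+v,w)$, it follows that $\|A\Theta\|\in I_u$ with $u=16m/H^4$. Here we used $\sqrt m+10m/\sqrt{1-\epsilon}\le16m$.

So the scheme fails whenever both points are good and $\|A\Theta\|\notin I_u$. Since $\sqrt{8nu}\le12/H$, applying (6) conditionally on $(f',g',A)$ gives

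$$
\delta\ \ge\ \mathbb E\Big[\Big(1-2\phi-\frac1H\Big)_+\Big]\Big(1-\frac{12}H\Big)\delta^{\mathrm{Lin}}
\ \ge\ \Big(1-\frac3H\Big)\Big(1-\frac{12}H\Big)\delta^{\mathrm{Lin}}.
$$

This is at least $(1-15/H)\,\delta^{\mathrm{Lin}}$. ∎

### 3.2 Proof of Theorem 2

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, independent of $\Theta$. For $\sigma,\lambda\ge0$ define

$$
G_\sigma(\lambda)=\mathbb E\,h(\|\lambda\Pi\Theta+\sigma Z\|).
$$

We can write $Z=\Pi Z'$ with $Z'$ standard Gaussian in $\mathbb R^m$ and independent of $\Theta$. The vector $\lambda\Theta+\sigma Z'$ is rotation invariant. Therefore

$$
\lambda\Pi\Theta+\sigma Z\ \sim\ \Lambda\,\Pi\Theta\quad\text{for some }\Lambda\ge0\text{ independent of }\Theta. \tag{7}
$$

In particular, $0\le G_\sigma(\lambda)\le p(h)$.

Define the weight

$$
\rho(r)=e^{-r^2/(2b^2)}-e^{-r^2/(2a^2)}\in[0,1].
$$

Steps 1–3 prove that

$$
\int_0^\infty S(r)\rho(r)\frac{dr}r\ \le\ \mathcal I:=\int_0^\infty\sup_{\lambda\ge0}\big|G_{\sigma/b}(\lambda)-G_{\sigma/a}(\lambda)\big|\,\frac{d\sigma}\sigma . \tag{8}
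$$

Steps 4 and 5 bound $\mathcal I$.

**Step 1: Fourier expansion in both spaces.** For $\tau>0$ let $h_\tau(y)=\mathbb E\,h(\|y+\tau Z\|)$. Since $h$ is bounded with compact support, $h_\tau$ is a non-negative radial Schwartz function on $\mathbb R^n$. So

$$
h_\tau(y)=\int_{\mathbb R^n}k(\|\xi\|)\,e^{i\langle\xi,y\rangle}\,d\xi
$$

with $k(\|\cdot\|)$ integrable. Let $S^\tau$ and $G^\tau_\sigma$ be defined like $S$ and $G_\sigma$, with $h_\tau$ in place of $h(\|\cdot\|)$.

For $\xi\in\mathbb R^n$, consider the following unit vectors of $L^2(\mathbb R^m)$:

$$
\varphi_\xi=|Q|^{-1/2}\,\mathbf 1_Q\,e^{i\langle\xi,f\rangle},\qquad
\psi_\xi=|Q|^{-1/2}\,\mathbf 1_Q\,e^{i\langle\xi,g\rangle}.
$$

Put

$$
\Psi(\xi,r)=\mathbb E_\Theta\int_{\mathbb R^m}\varphi_\xi(y+r\Theta)\,\overline{\psi_\xi(y)}\,dy .
$$

Then $|\Psi|\le1$. Since $h_\tau(y/r)=\int r^nk(r\|\xi\|)e^{i\langle\xi,y\rangle}d\xi$, we have

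$$
S^\tau(r)=\int_{\mathbb R^n}r^nk(r\|\xi\|)\,\Psi(\xi,r)\,d\xi .
$$

The function $\rho(r)/r$ is integrable, so Fubini's theorem gives

$$
\int_0^\infty S^\tau(r)\rho(r)\frac{dr}r=\int_{\mathbb R^n}R(\xi)\,d\xi,\qquad
R(\xi)=\int_0^\infty\rho(r)\,r^{n-1}k(r\|\xi\|)\,\Psi(\xi,r)\,dr. \tag{9}
$$

Let $\Omega_m(t)=\mathbb E\,e^{it\Theta_1}$. Plancherel's theorem, for the unitary Fourier transform on $\mathbb R^m$, gives

$$
\Psi(\xi,r)=\int_{\mathbb R^m}\Omega_m(r\|\omega\|)\,\widehat{\varphi_\xi}(\omega)\,\overline{\widehat{\psi_\xi}(\omega)}\,d\omega .
$$

By Cauchy–Schwarz, $\int|\widehat{\varphi_\xi}|\,|\widehat{\psi_\xi}|\le1$. Hence for $\xi\neq0$,

$$
|R(\xi)|\le\sup_{\omega\in\mathbb R^m}\Big|\int_0^\infty\rho(r)\,r^{n-1}k(r\|\xi\|)\,\Omega_m(r\|\omega\|)\,dr\Big|. \tag{10}
$$

This bound no longer involves $f$ or $g$.

**Step 2: reading the scale as a frequency.** Put $\sigma=1/\|\xi\|$ and $\lambda=\sigma\|\omega\|$, and substitute $r=\sigma t$. Let $s_n$ be the surface measure of the unit sphere in $\mathbb R^n$, with $s_1=2$. The integral in (10) equals

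$$
\sigma^n\int_0^\infty k(t)\,\rho(\sigma t)\,\Omega_m(\lambda t)\,t^{n-1}dt
=\frac{\sigma^n}{s_n}\int_{\mathbb R^n}k(\|\zeta\|)\,\rho(\sigma\|\zeta\|)\,\Omega_m(\lambda\|\zeta\|)\,d\zeta .
$$

The function $\zeta\mapsto\Omega_m(\lambda\|\zeta\|)$ is the characteristic function of $\lambda\Pi\Theta$. So $\rho(\sigma\|\zeta\|)\,\Omega_m(\lambda\|\zeta\|)$ is the characteristic function of $\lambda\Pi\Theta+\frac\sigma bZ$ minus that of $\lambda\Pi\Theta+\frac\sigma aZ$. By the definition of $k$, the last display equals

$$
\frac{\sigma^n}{s_n}\Big(G^\tau_{\sigma/b}(\lambda)-G^\tau_{\sigma/a}(\lambda)\Big).
$$

Insert this into (10) and (9), and integrate over $\xi$ in polar coordinates. We obtain

$$
\int_0^\infty S^\tau(r)\rho(r)\frac{dr}r\le\int_0^\infty\sup_{\lambda\ge0}\big|G^\tau_{\sigma/b}(\lambda)-G^\tau_{\sigma/a}(\lambda)\big|\frac{d\sigma}\sigma. \tag{11}
$$

**Step 3: removing the smoothing.** By (7), $G^\tau_\sigma(\lambda)=\mathbb E\,G_\sigma(\Lambda)$, where the law of $\Lambda$ depends on $\lambda$ and $\tau$ but not on $\sigma$. So the right side of (11) is at most $\mathcal I$.

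In both cases of the theorem $h$ is lower semicontinuous, so $\liminf_{\tau\to0}h_\tau(y)\ge h(\|y\|)$ for every $y$. Fatou's lemma on the left side of (11) now gives (8).

**Step 4: small and large noise.** We claim that there are $c_1,c_2\ge1$, depending only on $h$ and $n$, such that for all $\sigma>0$ and $\lambda\ge0$,

$$
|G_\sigma(\lambda)-G_0(\lambda)|\le\tfrac12\sqrt{c_1\sigma},\qquad G_\sigma(\lambda)\le c_2/\sigma. \tag{12}
$$

Suppose $h$ vanishes beyond $t_0$. The first coordinate of $\lambda\Pi\Theta+\sigma Z$ has density at most $1/(\sigma\sqrt{2\pi})$, so $G_\sigma\le\|h\|_\infty t_0/\sigma$. This proves the second bound, with $c_2=2$ in case (ii).

In case (i), $|G_\sigma-G_0|$ is at most both $\|h\|_\infty$ and $\mathrm{Lip}(h)\,\sigma\sqrt n$. It is therefore at most their geometric mean, which proves the first bound.

In case (ii), we use that for $c\ge\frac12$ and $t\ge0$,

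$$
\mathbb P\big[|\lambda\sqrt B-c|\le t\big]\le\sqrt{32nt}.
$$

This is trivial if $t>\frac14$ or $\lambda=0$. Otherwise it follows from Theorem 3 with $\gamma=4ct/(c-t)^2\le32t$. Adding $\sigma Z$ changes the value of $h$ only if $\lambda\sqrt B$ is within $\sigma\|Z\|$ of $\alpha$ or $\beta$. Since $\mathbb E\|Z\|^{1/2}\le n^{1/4}$, we get

$$
|G_\sigma-G_0|\le2\sqrt{32\,n^{3/2}\sigma}.
$$

So $c_1=512\,n^{3/2}$ works.

**Step 5: summing up.** Let $\Delta=b/a$. After the substitution $\sigma\mapsto a\sigma$, the integrand of $\mathcal I$ with respect to $d\sigma/\sigma$ is $\sup_\lambda|G_{\sigma/\Delta}-G_\sigma|$. By (12) and $0\le G_\sigma\le p(h)$, it is at most

$$
\min\big\{\sqrt{c_1\sigma},\ p(h),\ c_2\Delta/\sigma\big\}.
$$

Splitting the integral at $1/c_1$ and $c_2\Delta$ gives

$$
\mathcal I\le2+p(h)\ln(c_1c_2\Delta)+1.
$$

Moreover,

$$
\int_a^b(1-\rho(r))\frac{dr}r\le\int_a^b\Big(\frac{r^2}{2b^2}+e^{-r^2/(2a^2)}\Big)\frac{dr}r\le\frac14+e^{-1/2}<1.
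$$

Since $0\le S\le\|h\|_\infty$, inequality (8) proves the theorem with $C=3+\|h\|_\infty\big(1+\ln(c_1c_2)\big)$. In case (ii), this equals $4+\ln(1024\,n^{3/2})\le2\ln n+11$. ∎

### 3.3 Proof of Theorem 3

Let $N_1,\dots,N_m$ be independent standard normal variables, and put $T_j=N_1^2+\dots+N_j^2$. Then $B\sim B'B''$, where

$$
B'=T_n/T_{n+1},\qquad B''=T_{n+1}/T_m.
$$

These factors are independent: $B'$ depends only on the direction of $(N_1,\dots,N_{n+1})$, and $B''$ only on its length and the remaining coordinates. By conditioning on $B''$, it suffices to prove the first inequality for $B'$.

Let $F$ be the distribution function of $B'$. Its density is $F'(x)\propto x^{n/2-1}(1-x)^{-1/2}$ on $(0,1)$. Put $t=1/(1+\gamma)$. The function

$$
\chi(x)=\frac{tF'(tx)}{F'(x)}=t^{n/2}\Big(\frac{1-x}{1-tx}\Big)^{1/2}
$$

is non-increasing on $(0,1)$. Hence for $0<z\le1$,

$$
\frac{F(tz)}{F(z)}=\mathbb E[\chi(B')\mid B'\le z]\ \ge\ \mathbb E\,\chi(B')=F(t).
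$$

For $z>1$, the inequality $F(tz)\ge F(t)F(z)$ is trivial. Thus $F(z)-F(tz)\le(1-F(t))F(z)$ for all $z>0$. The first claim now follows from

$$
1-F(t)=\mathbb P\big[|N_{n+1}|<\sqrt{\gamma T_n}\,\big]\le\sqrt{2/\pi}\;\mathbb E\sqrt{\gamma T_n}\le\sqrt{n\gamma}.
$$

For the second claim we may assume $n\gamma\le1$. Put $s'=(1+\gamma)s$. The first claim gives $\mathbb P[B<s]\ge(1-\sqrt{n\gamma})\,\mathbb P[B<s']$, so

$$
\mathbb P[B<s]+\mathbb P[B>\kappa s']\ \ge\ (1-\sqrt{n\gamma})\,\mathbb P\big[B\notin[s',\kappa s']\big]\ \ge\ (1-\sqrt{n\gamma})\,d(\kappa).
$$

Take the infimum over $s$. ∎

### 3.4 Proof of Theorem 4

**Two pointwise bounds.** Let $(f,g)$ be the given scheme, and let $x\ne y$ be grid points. Since $m\ge2$, the point $y$ has a grid neighbour $z\ne x$. Success on $(x,z)$ and $(y,z)$ gives $\|f(x)-f(y)\|\le\sqrt{3/2}\,(\|x-y\|+2)$. As $\|x-y\|\ge1$,

$$
\mathbb P\big[\|f(x)-f(y)\|>4\|x-y\|\big]\le2\delta. \tag{13}
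$$

Combining (13) for the pair $(y,z)$ with success on $(z,y)$ gives

$$
\mathbb P\big[\|f(y)-g(y)\|>6\big]\le3\delta. \tag{14}
$$

**Choosing a scale.** Put $K=8N^2$, $J=N^6$ and $M'=\lfloor M/3\rfloor$. The assumptions on $M$ and $N$ give $M'\ge3N^6K^J$. Let $X$ be uniform on $\{M',\dots,2M'-1\}^m$ and independent of the scheme.

If $z\in\mathbb Z^m$ and $\|z\|_1\le3K^J$, then $X+z$ stays in the grid. Its law is within total variation distance $\|z\|_1/M'\le N^{-6}$ of the law of $X$. All shifts below satisfy this size bound.

Let $e_1,\dots,e_m$ be the standard basis, and put $\nu(y)=\min(\|y\|^2,16)$. For $0\le j\le J$ define

$$
D_{i,j}(x)=\frac{f(x+K^je_i)-f(x)}{K^j},\qquad E_j=\sum_{i=1}^m\mathbb E\,\nu(D_{i,j}(X)).
$$

Since $0\le E_j\le16m$, some $j<J$ satisfies $E_j-E_{j+1}\le16m/J$. Fix such a $j$, and write $s=K^j$, $D_i=D_{i,j}$ and $D_i^+=D_{i,j+1}$.

**The slopes are nearly constant.** The vector $D_i^+(X)$ is the average of the vectors $D_i(X+tse_i)$ over $t\in[K]$. Let $\mathcal G_i$ be the event that all $K$ of them have norm at most 4. By (13), $\mathbb P[\mathcal G_i^c]\le2K\delta\le16N^{-6}$.

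On $\mathcal G_i$ the truncation in $\nu$ is inactive, so the variance identity gives

$$
\mathbf 1_{\mathcal G_i}\,\frac1K\sum_{t}\|D_i(X+tse_i)-D_i^+(X)\|^2
\le\frac1K\sum_t\nu(D_i(X+tse_i))-\nu(D_i^+(X))+16\cdot\mathbf 1_{\mathcal G_i^c}.
$$

Take expectations and sum over $i$. The right side becomes at most

$$
E_j+16mN^{-6}-E_{j+1}+256mN^{-6}\le288N^{-5}.
$$

Let $T$ be uniform on $[K]$ and independent of everything else. By Markov's inequality, for each $i$,

$$
\mathbb P\big[\|D_i(X+Tse_i)-D_i^+(X)\|>1/N\big]\le288N^{-3}+16N^{-6}.
$$

Fix $w\in W$. Conditionally on $T$, shift $X$ by $sw-Tse_i$. This gives

$$
\mathbb P\big[\|D_i(X+sw)-D_i^+(X+sw-Tse_i)\|>1/N\big]\le289N^{-3}. \tag{15}
$$

Two applications of (13) show that, outside an event of probability $4\delta$,

$$
\|D_i^+(X+sw-Tse_i)-D_i^+(X-Tse_i)\|\le8\|w\|/K\le1/N.
$$

Combining this with (15) for $w$ and for $0$, we get

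$$
\mathbb P\big[\|D_i(X+sw)-D_i(X)\|>3/N\big]\le579N^{-3}. \tag{16}
$$

**The linear approximation.** Define

$$
f'(w)=\frac{f(X+sw)-f(X)}s,\qquad g'(w)=\frac{g(X+sw)-f(X)}s,\qquad Ae_i=D_i(X).
$$

The scheme $(f',g')$ fails on $(w,w')$ exactly when $(f,g)$ fails on $(X+sw,X+sw')$. So its error is at most $\delta$.

Join $0$ to $w$ by a monotone lattice path in $W$. The path has at most $N$ steps, and a step from $w'$ to $w'+e_i$ changes $f'$ by $D_i(X+sw')$. By (16), $\|f'(w)-Aw\|\le3$ outside an event of probability $579N^{-2}$.

By (14), $\|g'(w)-f'(w)\|\le6$ outside an event of probability $3\delta$. By (13), all columns of $A$ have norm at most 4 outside an event of probability $2m\delta$. These three probabilities sum to at most $1/N$, which proves (4). ∎

### 3.5 Proof of Corollary 6

The schemes $f=g=\lambda\Pi V$ give the inequality "$\le$". For the converse, fix a scheme.

First let $h\ge0$ be Lipschitz with compact support. Restrict the scheme to $[M]^m$ and extend it to $[0,M)^m$ as in Section 3.1. Take $a=\ln M$ and $b=M/\ln M$, and let $M\to\infty$. Uniformly in $r\in[a,b]$, the point $Y+r\Theta$ leaves the cube with probability $o(1)$, and rounding changes the distance $r$ by a factor $1+o(1)$. Also, $\sup_t|h(\theta t)-h(t)|\to0$ as $\theta\to1$. So the mean of $S(r)$ is at least $\inf_{x\ne y}\mathbb E\,h(D(x,y))-o(1)$. Theorem 2(i) yields

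$$
\inf_{x\ne y}\mathbb E\,h(D(x,y))\le p(h). \tag{17}
$$

Now let $\ell$ be as in the statement. We may assume $\ell\not\equiv0$. Choose $0\le c_k<\sup\ell$ increasing to $\sup\ell$, and put

$$
\ell_k(t)=\min\Big\{c_k,\ \inf_{t'\ge0}\big(\ell(t')+k|t-t'|\big)\Big\}.
$$

Each $\ell_k$ is Lipschitz and equals $c_k$ for large $t$. By lower semicontinuity, $\ell_k\uparrow\ell$. Applying (17) to $h=c_k-\ell_k$ gives

$$
\sup_{x\ne y}\mathbb E\,\ell(D(x,y))\ge\inf_{\lambda\ge0}\Phi_k(\lambda),\qquad\text{where }\ \Phi_k(\lambda)=\mathbb E\,\ell_k(\lambda\sqrt B).
$$

With $\Phi_k(\infty)=c_k$, the functions $\Phi_k$ are continuous on the compact space $[0,\infty]$ and increase with $k$. Their minima therefore converge to the minimum of their pointwise limit. This limit is $\mathbb E\,\ell(\lambda\sqrt B)$ for finite $\lambda$ and $\sup\ell$ at infinity. Its minimum is $\inf_{\lambda\ge0}\mathbb E\,\ell(\lambda\sqrt B)$. ∎

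## 4 Conclusion

The Beta formula (3), previously known for matrices, is the exact limit for every oblivious embedding into Euclidean space. Nonlinear maps can win at a single scale, but their net advantage over any interval of scales is bounded, so it vanishes when all scales must be served. The same limit applies to data-dependent embeddings of weighted point sets.

Two questions remain open. We do not know the true rate of convergence in Theorem 1(b). We also do not know whether Theorem 1(a) holds when the target carries a non-Euclidean norm, since our Fourier argument uses the rotational symmetry of $\mathbb R^n$.
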